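\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{A Short Proof of the Functional Central Limit Theorem and the Strong Law for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovas and R\'asonyi proved exponential convergence, a strong law of large numbers and a functional central limit theorem for stochastic gradient Langevin dynamics with a fixed step size and dependent data. We give a short proof of these results. The Gaussian noise is realized as the error of rounding to a random grid. All trajectories then merge when one cell of the grid covers a ball whose radius is a scalar autoregression, independent of the data. Two linear inequalities show that this happens exponentially fast.
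\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD), due to Welling and Teh \cite{wt}, is the recursion
\begin{equation}\label{eq:sgld}
\theta_{n+1}=\theta_n-\lambda H(\theta_n,Y_n)+\sqrt{2\lambda}\,\xi_{n+1},\qquad n\ge0,
\end{equation}
with a step size $\lambda>0$, a measurable $H:\R^d\times\R^m\to\R^d$ and a deterministic $\theta_0\in\R^d$. The data $(Y_n)_{n\in\Z}$ form a strictly stationary process in $\R^m$. The $\xi_n$ are standard Gaussian vectors, independent of each other and of the data.

When $\E H(\cdot,Y_0)$ is the gradient of a potential $\Psi$, the scheme serves as an approximate sampler for the density proportional to $e^{-\Psi}$, and integrals are estimated by time averages of $\phi(\theta_n)$. Limit theorems for these averages cannot be read off from Markov chain theory, since dependent data destroy the Markov property.

Such theorems were obtained by Lovas and R\'asonyi \cite{lr}. Their proof verifies drift and minorization conditions, splits the transition kernel, and couples two trajectories by estimating their successive returns to a small set. It takes the stationary solution from \cite{gr} and its ergodicity from \cite{tr1}. It then proves convergence and decay of the non-stationary covariances in order to apply Herrndorf's invariance principle \cite{herrndorf}. The method has been extended to more general chains in \cite{lovas,lt}, where the stationary solution again comes from \cite{tr1}. A different coupling is built in \cite{lrt} for bounded perturbations of contractions, a structure that is not assumed here.

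In this article we write \eqref{eq:sgld} as a gradient step followed by rounding to a random grid. The rounding error is at most the size of a cell, whatever point is rounded. Hence a single scalar autoregression bounds the trajectories path by path, and they merge at times determined by the noise alone. One estimate on these times (Lemma \ref{lem:merge}) yields the stationary solution as a function of the past inputs, together with its ergodicity, its mixing rate and its coupling with $(\theta_n)$. No kernel splitting, return times, existence theorem for invariant measures or non-stationary covariance estimates are needed. Apart from elementary probability, we use the ergodic theorem and the classical invariance principle for \emph{stationary} mixing sequences (Theorem \ref{thm:classical}), which takes the place of Herrndorf's theorem in \cite{lr}.

The ingredients have earlier sources. The rounding is Wilson's layered multishift coupler \cite{wilson}. Starting in the remote past under a dominating process is the idea of dominated coupling from the past \cite{pw,km,kendall}, and our merging events are renovating events in the sense of \cite{bf}. The two inequalities in Lemma \ref{lem:merge} adapt the way Hairer and Mattingly \cite{hm} avoid return times in Harris' theorem. The transfer of mixing in Lemma \ref{lem:mixing} is the restart argument of \cite{tr2,lr}. Our contribution is to combine these into a direct proof.

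The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{The main result}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\dtv(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The hypotheses are those of \cite{lr}.

\begin{assumption}\label{as:H}
For some $\Delta,b,K,M>0$ we have $|Y_0|\le M$ almost surely and
\[
\langle H(x,y),x\rangle\ge\Delta|x|^2-b,\qquad |H(x,y)|\le K(|x|+|y|+1),\qquad x\in\R^d,\ y\in\R^m.
\]
\end{assumption}

The mixing coefficients of a strictly stationary process $(V_t)_{t\in\Z}$ form the non-increasing sequence
\[
\alpha^V(n)=\sup\big\{|\cov(\ind_A,\ind_{A'})|:\ A\in\sigma(V_t,\,t\le0),\ A'\in\sigma(V_t,\,t\ge n)\big\},\qquad n\ge1.
\]

\begin{assumption}\label{as:mix}
There is $\epsilon\in(0,1)$ with $\sum_{n\ge1}\alpha^Y(n)^{1-\epsilon}<\infty$.
\end{assumption}

Fix a measurable $\phi:\R^d\to\R$ such that $|\phi(x)|\le c_\phi(1+|x|^r)$ for some $c_\phi,r>0$. The following are the two main theorems of \cite{lr}, where they are stated for $\lambda\le\Delta/K^2$.

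\begin{theorem}\label{thm:LLN}
Suppose that Assumption \ref{as:H} holds and $0<\lambda<2\Delta/K^2$. There exist a strictly stationary process $(\theta_t^*)_{t\in\Z}$ and $\kappa=\kappa(\lambda,\Delta,b,K,M,d)>0$ such that
\begin{equation}\label{eq:tv}
\dtv\big(\law((\theta_{n+t})_{t\ge0}),\law((\theta^*_t)_{t\ge0})\big)\le(1+|\theta_0|)e^{-\kappa n},\qquad n\ge0.
\end{equation}
In particular, this bound holds for the laws of $(\theta_{i_1+n},\dots,\theta_{i_k+n})$ and $(\theta^*_{i_1},\dots,\theta^*_{i_k})$, for all $k$ and $0\le i_1<\dots<i_k$. If $Y$ is ergodic, then
\[
\frac1n\sum_{t=1}^n\phi(\theta_t)\to\E\phi(\theta_0^*)
\]
almost surely and in $L^p$ for every $1\le p<\infty$.
\end{theorem}

\begin{theorem}\label{thm:CLT}
Suppose that Assumptions \ref{as:H} and \ref{as:mix} hold and $0<\lambda<2\Delta/K^2$. Put $S_n=\sum_{t=1}^n(\phi(\theta_t)-\E\phi(\theta_t))$. Then $\E S_n^2/n\to\sigma^2$ for some $\sigma\ge0$, and
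\[
\big(S_{\lfloor nt\rfloor}/\sqrt n\big)_{t\in[0,1]}\Rightarrow\sigma B
\]
in $D[0,1]$ with the Skorokhod topology, where $B$ is a standard Brownian motion.
\end{theorem}

\begin{remark}
The statement in \cite{lr} does not list $\theta_0$ and $d$ among the parameters of the constants in the total variation bound. The constants proved there depend on both, and this is unavoidable. For $H(x,y)=x$ and $\lambda=1/2$, the law of $\theta_n$ is $N(2^{-n}\theta_0,\frac43(1-4^{-n})I_d)$. For fixed $n$, its distance from the limit $N(0,\frac43I_d)$ tends to $1$ if $|\theta_0|\to\infty$ or $d\to\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

From now on Assumption \ref{as:H} holds and $0<\lambda<2\Delta/K^2$. Let $\ball(R)=\{x\in\R^d:|x|\le R\}$, and let $F(x,y)=x-\lambda H(x,y)$ be the gradient step.

We first express the recursion through random maps and show that their compositions collapse a large ball to a point. This produces a stationary trajectory that $(\theta_t)$ joins after finitely many steps. Both theorems then follow from their stationary counterparts.

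\subsection{Drift and random rounding}

The gradient step shrinks large balls.

\begin{lemma}\label{lem:drift}
There are $\rho\in(0,1)$ and $L\ge1$, depending only on $\lambda,\Delta,b,K,M$, such that $F(\cdot,y)$ maps $\ball(R)$ into $\ball(\rho R)$ whenever $R\ge L$ and $|y|\le M$.
\end{lemma}
\begin{proof}
The bound on $\lambda$ gives $q:=\max(0,1-2\lambda\Delta+\lambda^2K^2)<1$. For $R\ge1$ and $|x|\le R$,
\[
|F(x,y)|^2\le(1-2\lambda\Delta)|x|^2+2\lambda b+\lambda^2K^2(|x|+M+1)^2\le qR^2+CR,
\]
where $C=2\lambda b+\lambda^2K^2(M+2)^2$. Take $\rho\in(\sqrt q,1)$ and $L=1+C/(\rho^2-q)$.
\end{proof}

Next we describe Wilson's coupler \cite{wilson}. Let $g$ be the density of $N(0,2\lambda)$. Take random vectors $W,U$ in $\R^d$ whose $2d$ coordinates are independent, with $U^i$ uniform on $(0,1)$ and $W^i$ of density $-2wg'(w)$, $w>0$. (Integration by parts shows that this is a probability density.) Define $G:\R^d\to\R^d$ and $\Gamma>0$ by
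\[
G(z)^i=2W^i\Big(\Big\lfloor\frac{z^i}{2W^i}+U^i\Big\rfloor-U^i+\frac12\Big),\qquad
\Gamma=\min_{1\le i\le d}2W^i\min(U^i,1-U^i).
\]
Thus $G$ moves each point to the centre of its cell in a randomly shifted grid with sides $2W^i$, and $\Gamma$ is the distance from the origin to the boundary of its cell.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(i)] For every $z$, the vector $G(z)-z$ has law $N(0,2\lambda I_d)$, and $|G(z)-z|\le|W|$.
\item[(ii)] For every $R>0$ we have $\P(\Gamma>R)>0$, and $G$ is constant on $\ball(R)$ when $\Gamma>R$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\{\cdot\}$ denoting the fractional part, $G(z)^i-z^i=W^i\big(1-2\{z^i/(2W^i)+U^i\}\big)$. This lies in $[-W^i,W^i]$ and is uniform there given $W^i$. Its density at $x$ is therefore
\[
\int_{|x|}^\infty\frac{-2wg'(w)}{2w}\,dw=g(x).
\]
The coordinates are independent, so (i) follows. For (ii), the $W^i$ have unbounded support, and all the integer parts in $G(z)$ vanish when $|z|<\Gamma$.
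\end{proof}

\subsection{Coupling construction}

Let $\eta_t=(W_t,U_t)$, $t\in\Z$, be independent copies of $(W,U)$, independent of $Y$, and let $G_t,\Gamma_t$ be built from $\eta_t$ as above. Define random maps $Z_{s,t}$, $s\le t$, by
\[
Z_{s,s}(x)=x,\qquad Z_{s,t+1}(x)=G_t\big(F(Z_{s,t}(x),Y_t)\big).
\]
By Lemma \ref{lem:round}(i), the rounding error at step $t$ has law $N(0,2\lambda I_d)$ given $Y$ and $(\eta_k)_{k<t}$. Along the trajectory $(Z_{0,t}(\theta_0))_{t\ge0}$ these errors are therefore i.i.d.\ and independent of $Y$, so this trajectory solves \eqref{eq:sgld}. Both theorems concern only the law of $(\theta_t)$, so we may take $\theta_t=Z_{0,t}(\theta_0)$.

The dominating process is the stationary autoregression
\[
D_t=\sum_{k\ge1}\rho^{k-1}(L+|W_{t-k}|),\qquad D_{t+1}=\rho D_t+L+|W_t|.
\]
It satisfies $D_t\ge L$, and it has all moments because $|W|$ does. We discard a null set so that $D_t<\infty$ and $|Y_t|\le M$ for all $t$. By Lemmas \ref{lem:drift} and \ref{lem:round}(i), step $t$ sends $\ball(R)$ into $\ball(\rho R+|W_t|)$ for $R\ge L$. Induction on $t$ gives, for every $a\ge0$,
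\begin{equation}\label{eq:dom}
|x|\le D_s+a\quad\Longrightarrow\quad|Z_{s,t}(x)|\le D_t+a\rho^{t-s}\quad\text{for all }t\ge s.
\end{equation}

The next lemma is the main step.

\begin{lemma}\label{lem:merge}
There is $\gamma\in(0,1)$, depending only on $\rho,L,\lambda,d$, with the following property. For all $s\in\Z$, $n\ge0$ and $a\ge0$, the map $Z_{s,s+n}$ is constant on $\ball(D_s+a)$ outside an event of probability at most $(1+a)\gamma^n$.
\end{lemma}
\begin{proof}
By stationarity, let $s=0$. Put $R_t=D_t+a\rho^t$, so that $R_{t+1}=\rho R_t+L+|W_t|$. By \eqref{eq:dom} and Lemma \ref{lem:drift}, $F(Z_{0,t}(x),Y_t)\in\ball(R_t)$ for all $x\in\ball(R_0)$. If $\Gamma_t>R_t$, then $G_t$ rounds all these points to the same value, and the trajectories agree from time $t+1$ on. It therefore suffices to bound the probability of
\[
A_n=\{\Gamma_t\le R_t\text{ for all }0\le t<n\}.
\]

Let $\mu=\E D_0\ge1$, so that $\E(L+|W|)=(1-\rho)\mu$, and let $\delta=\P(\Gamma>4\mu)>0$. Set
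\[
u_n=\P(A_n),\qquad v_n=\frac{\E(R_n\ind_{A_n})}{2\mu}.
\]
Both $A_n$ and $R_n$ are determined by $(\eta_k)_{k<n}$, which is independent of $(\Gamma_n,W_n)$. Using this, and Markov's inequality in the first line, we get
\begin{align*}
u_{n+1}&\le u_n-\delta\,\P(A_n,\,R_n\le4\mu)=(1-\delta)u_n+\delta\,\P(A_n,\,R_n>4\mu)\le(1-\delta)u_n+\frac\delta2v_n,\\
v_{n+1}&\le\frac{\E\big((\rho R_n+L+|W_n|)\ind_{A_n}\big)}{2\mu}=\rho v_n+\frac{1-\rho}2u_n.
\end{align*}
Hence $\max(u_{n+1},v_{n+1})\le\gamma\max(u_n,v_n)$ with $\gamma=1-\frac12\min(\delta,1-\rho)$. Since $u_0=1$ and $v_0=(\mu+a)/(2\mu)\le1+a$, we conclude that $u_n\le(1+a)\gamma^n$.
\end{proof}

\subsection{The stationary solution}

\begin{lemma}\label{lem:stat}
There is a measurable $f$ such that the strictly stationary process $\theta_t^*=f\big((Y_{t-k},\eta_{t-k})_{k\ge1}\big)$ satisfies $|\theta_t^*|\le D_t$ almost surely and
\begin{equation}\label{eq:couple}
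\P\big(Z_{s,t}(x)\ne\theta_t^*\text{ for some }t\ge s+n\big)\le(1+|x|)\gamma^n,\qquad x\in\R^d,\ s\in\Z,\ n\ge0.
\end{equation}
\end{lemma}
\begin{proof}
For $j\le s\le t$ we have $Z_{j,t}(0)=Z_{s,t}(Z_{j,s}(0))$, and $|Z_{j,s}(0)|\le D_s$ by \eqref{eq:dom}. By Lemma \ref{lem:merge} with $a=0$, the points $Z_{j,t}(0)$, $j\le s$, all coincide with probability at least $1-\gamma^{t-s}$. As $s$ is arbitrary, $Z_{j,t}(0)$ is almost surely eventually constant as $j\to-\infty$.

Call this eventual value $\theta_t^*$, and put $\theta_t^*=0$ if there is none. It has the stated form, and $|\theta_t^*|\le D_t$. Taking $j$ sufficiently negative in the identity above gives $\theta_t^*=Z_{s,t}(\theta_s^*)$ almost surely; no continuity of $H$ is needed. Both $x$ and $\theta_s^*$ lie in $\ball(D_s+|x|)$, so Lemma \ref{lem:merge} with $a=|x|$ gives \eqref{eq:couple}.
\end{proof}

The total effect of the initial value on partial sums is thus bounded by one random variable.

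\begin{corollary}\label{cor:error}
The variables $\phi(\theta_0^*)$ and $\Xi=\sum_{t\ge1}|\phi(\theta_t)-\phi(\theta_t^*)|$ belong to $L^p$ for every $1\le p<\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:dom} and Lemma \ref{lem:stat}, both $|\phi(\theta_t)|$ and $|\phi(\theta_t^*)|$ are at most $\Lambda_t=c_\phi(1+(D_t+|\theta_0|)^r)$, which is stationary and has all moments. H\"older's inequality and \eqref{eq:couple} give
\[
\|\Xi\|_p\le2\|\Lambda_0\|_{2p}\sum_{t\ge1}\P(\theta_t\ne\theta_t^*)^{1/(2p)}<\infty.\qedhere
\]
\end{proof}

\subsection{Mixing properties}

We include the proof of a standard fact about independent noise.

\begin{lemma}\label{lem:adjoin}
Let $(V_t)_{t\in\Z}$ be strictly stationary, and let $(\zeta_t)_{t\in\Z}$ be i.i.d.\ and independent of $V$. Then $\alpha^{(V,\zeta)}(n)\le\alpha^V(n)$ for $n\ge1$. If $V$ is ergodic, so is $(V,\zeta)$.
\end{lemma}
\begin{proof}
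Let $A,A'$ be events determined by $(V,\zeta)$ on disjoint sets of times. They are conditionally independent given $V$, and $\psi=\P(A\mid V)$ and $\psi'=\P(A'\mid V)$ are determined by $V$ on the respective sets of times. Hence
\[
\cov(\ind_A,\ind_{A'})=\cov(\psi,\psi')=\int_0^1\!\!\int_0^1\cov(\ind_{\psi>u},\ind_{\psi'>v})\,du\,dv,
\]
which proves the first claim. Now let $A,A'$ be any cylinder events and $\tau$ the shift. For large $n$, the same identity gives $\cov(\ind_A,\ind_{A'}\circ\tau^n)=\cov(\psi,\psi'\circ\tau^n)$. If $V$ is ergodic, the Ces\`aro means of these covariances tend to $0$, and this characterizes the ergodicity of $(V,\zeta)$.
\end{proof}

\begin{lemma}\label{lem:mixing}
For all $n\ge1$, $\alpha^{\theta^*}(2n)\le\alpha^Y(n)+\gamma^n$.
\end{lemma}
\begin{proof}
Let $A\in\sigma(\theta_t^*,\,t\le0)$ and $A'=\{(\theta_t^*)_{t\ge2n}\in E\}$, with $E$ a measurable set of paths. Put $A''=\{(Z_{n,t}(0))_{t\ge2n}\in E\}$. By \eqref{eq:couple}, $\P(A'\triangle A'')\le\gamma^n$. The event $A$ is determined by $(Y_t,\eta_t)_{t\le0}$, and $A''$ by $(Y_t,\eta_t)_{t\ge n}$. Since $|\ind_A-\P(A)|\le1$, Lemma \ref{lem:adjoin} gives
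\[
|\cov(\ind_A,\ind_{A'})|\le|\cov(\ind_A,\ind_{A''})|+\P(A'\triangle A'')\le\alpha^Y(n)+\gamma^n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:LLN}}

Take $s=0$ and $x=\theta_0$ in \eqref{eq:couple}. Since $\theta^*$ is stationary, this gives \eqref{eq:tv} with $\kappa=-\log\gamma$.

If $Y$ is ergodic, then so is $(Y,\eta)$ by Lemma \ref{lem:adjoin}, and hence so is its factor $\theta^*$. By the ergodic theorem and Corollary \ref{cor:error}, $\frac1n\sum_{t=1}^n\phi(\theta_t^*)\to\E\phi(\theta_0^*)$ almost surely and in $L^p$ for every $1\le p<\infty$. Replacing $\theta^*$ by $\theta$ changes the average by at most $\Xi/n$, which tends to $0$ in the same senses. \qed

\subsection{Proof of Theorem \ref{thm:CLT}}

We use the following result of Oodaira and Yoshihara \cite{oy}, the functional form of Ibragimov's central limit theorem \cite[Theorem 1.7]{ibragimov}.

\begin{theorem}\label{thm:classical}
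Let $(V_t)_{t\in\Z}$ be real, centred and strictly stationary. Suppose that $\E|V_0|^p<\infty$ and $\sum_n\alpha^V(n)^{1-2/p}<\infty$ for some $p>2$. Then $\E(V_1+\dots+V_n)^2/n\to\sigma^2$ for some $\sigma\in[0,\infty)$. If $\sigma>0$, then $\big((V_1+\dots+V_{\lfloor nt\rfloor})/\sqrt n\big)_{t\in[0,1]}\Rightarrow\sigma B$ in $D[0,1]$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Put $V_t=\phi(\theta_t^*)-\E\phi(\theta_0^*)$, $S_n^*=V_1+\dots+V_n$ and $B_n^*(t)=S^*_{\lfloor nt\rfloor}/\sqrt n$. By Corollary \ref{cor:error}, $V_0$ has all moments. By Lemma \ref{lem:mixing} and monotonicity,
\[
\sum_{n\ge2}\alpha^V(n)^{1-\epsilon}\le2\sum_{n\ge1}\big(\alpha^Y(n)^{1-\epsilon}+\gamma^{(1-\epsilon)n}\big)<\infty.
\]
Theorem \ref{thm:classical} with $p=2/\epsilon$ shows that $\|S_n^*\|_2/\sqrt n\to\sigma$ for some $\sigma\ge0$, and that $B_n^*\Rightarrow\sigma B$ if $\sigma>0$.

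If $\sigma=0$, take $h>0$ and i.i.d.\ standard normal variables $\zeta_t$ independent of $V$. By Lemma \ref{lem:adjoin}, Theorem \ref{thm:classical} applies to both $V_t+h\zeta_t$ and $h\zeta_t$, with limiting variance $h^2$. Thus $B_n^*$ is the difference of two processes, each converging weakly to $hB$. For $u>0$ this gives
\[
\limsup_{n\to\infty}\P\Big(\sup_{t\le1}|B_n^*(t)|\ge2u\Big)\le2\,\P\Big(h\sup_{t\le1}|B(t)|\ge u\Big).
\]
Letting $h\to0$ shows that $B_n^*\Rightarrow0=\sigma B$ in this case too.

Finally, $\sup_k|S_k-S_k^*|\le\Xi+\E\Xi$, and the right-hand side is in $L^2$ by Corollary \ref{cor:error}. Hence $\|S_n\|_2/\sqrt n\to\sigma$, and $\sup_{t\le1}|S_{\lfloor nt\rfloor}/\sqrt n-B_n^*(t)|\to0$ almost surely. The theorem follows by Slutsky's lemma.
\end{proof}

\end{document}
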